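# Distributed Convex Optimization with Linear Speedup in the Length of Availability Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, different groups of clients are available at different times of the day. Existing algorithms cope with this, but their guarantees count a whole period of $E$ iterations as about one optimization step. In this work, we show that this loss is avoidable for convex objectives in $\mathbb R^d$, under arbitrary data heterogeneity. Suppose that each of $m$ client groups is available in $B$ of every $E$ iterations. We propose Federated Steiner Cutting (FedSteiner), which reaches accuracy $\epsilon$ in
$$\tilde O\big(Ed/B+m^{5/3}E\,d^{5/6}\big)$$
iterations, with polylogarithmic dependence on $1/\epsilon$. The first term is optimal at high accuracy. For a constant number of groups that take turns, intermittent availability therefore costs only logarithmic factors for every $E\le d^{1/6}$. The algorithm also achieves a linear speedup in the number of local oracle calls per communication round.

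## 1 Introduction

Federated Learning (FL) trains one model on data that stay on many clients [1]. The clients hold different data and take part only when they are idle, so the set of available clients follows a daily cycle [2, 3].

Yan et al. [3] modeled this by requiring each client to appear at least once in every $E$ iterations. They showed that FedAvg can then converge to a wrong point, and that their algorithm FedLaAvg attains the rate $O(E^{1/2}/(N^{1/4}T^{1/2}))$ with $N$ clients and $T$ iterations. This rate depends on $T$ only through the number of periods $T/E$. Yet in their experiments each client is available for a third or a half of all iterations. This raises a basic question: *can these iterations be made as useful as they would be if all clients were always available?*

Existing work suggests that they cannot. One line of work gives **dimension-free guarantees**. It has sharpened the analysis of intermittent participation [4, 5, 6], but it faces a barrier. For convex Lipschitz objectives in high enough dimension, $\Omega(1/\epsilon)$ periods are necessary however long the periods are [2, 7, 8]. Communication sliding attains $O(1/\epsilon)$ exchanges [9].

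Another line of work **uses the dimension $d$**. Gaussian smoothing gives $\tilde O(d^{1/3}\epsilon^{-2/3})$ exchanges [10], which is no better than $d$ once $\epsilon\le1/d$. Cutting-plane methods need only $\tilde O(d)$ oracle calls [11], also in distributed form [12, 13]. However, they may need a different client after every call, which gives $\tilde O(Ed)$ iterations. Interior-point methods take about $\sqrt d$ steps with the entropic barrier [14], but known ways to evaluate that barrier from an oracle use far more than $d$ calls.

In this work, we keep the nearly optimal $\tilde O(d)$ oracle calls of cutting-plane methods and arrange them into only $\tilde O(d^{5/6})$ phases, for a constant number of groups. Within a phase, the groups work independently. To our knowledge, no earlier algorithm combines these two properties at high accuracy. Our contributions are as follows.

- We design a cutting-plane method whose progress is measured by mean width instead of volume. The same potential also bounds how far the query point moves.
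- We prove that FedSteiner needs $\tilde O(Ed/B+m^{5/3}Ed^{5/6})$ iterations. For constant $m$ and $B\le d^{1/6}$, this is a linear speedup in $B$, and it is optimal up to logarithmic factors at high accuracy.
- We extend the result to $C$ local oracle calls per round, obtaining a linear speedup in $C$ with no similarity between clients.

The results concern convex objectives and exact oracles. They count iterations and oracle calls, and treat computation on known objects as free. We do not claim that the exponent $5/6$ is optimal.

## 2 Problem Formulation

We consider $N$ clients that solve
$$f^*=\min_{x\in\mathbb R^d,\ \|x\|\le1} f(x),\qquad f=\frac1N\sum_{j=1}^N f_j .$$
A point $\hat x$ in the unit ball is $\epsilon$-optimal if $f(\hat x)\le f^*+\epsilon$.

**Assumption 1.** Each $f_j$ is convex and $1$-Lipschitz.

**Assumption 2.** In each iteration, each available client can return the value and a subgradient of its function at one point.

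**Assumption 3 (block availability).** The clients are partitioned into $m\ge2$ known groups. In any $E$ successive iterations, each group is wholly available in at least $B$ iterations.

Assumption 3 covers the patterns studied in [3]. Two populations that alternate in equal blocks have $m=2$ and $B=E/2$. If each client has its own fixed eight-hour daily window, that window contains one of six four-hour slots. Then $m=6$ and $B=E/6$, whatever $N$ is.

Throughout, $\epsilon,\delta\in(0,1/2)$, and $\tilde O$ hides powers of $\log(dm/(\epsilon\delta))$. We write $Z$ for a standard Gaussian vector and $\|u\|_M=(u^\top Mu)^{1/2}$.

## 3 Algorithm Design

We first recall why gradient averaging cannot use long blocks, and then present FedSteiner.

### 3.1 Slowdown of Gradient Averaging

The following is a version of the standard chain construction [2, 7].

**Example 1.** Two clients alternate in blocks of $E/2$ iterations. With the constant $x_0=d^{-1/2}$, let
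$$f_i(x)=\tfrac12\max\big(\{0\}\cup\{x_{j-1}-x_j:\ 1\le j\le d,\ j\equiv i \bmod 2\}\big).$$
The oracle returns the zero subgradient when $f_i(x)=0$.

**Theorem 1.** In Example 1, any algorithm whose queries and output lie in the span of earlier subgradients has error at least $d^{-3/2}/4$ during the first $(d-1)E/2$ iterations.

*Proof.* At a point supported on the first $j$ coordinates, only terms of index at most $j+1$ can be positive. So only the owner of term $j+1$ can reveal coordinate $j+1$, and each block reveals at most one coordinate. While $x_d=0$, some difference is at least $d^{-3/2}$. Finally, $f^*=0$, attained at $d^{-1/2}(1,\dots,1)$. ∎

FedAvg and FedLaAvg, started at zero, are of this type.

### 3.2 Federated Steiner Cutting

**Splitting the problem.** After one call per client, we may assume $f_j(0)=0$, so that $f^*\in[-1,0]$. Let $F_i$ be the sum of $f_j/N$ over group $i$. Put $n=d+m$ and
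$$K_i=\{(x,\zeta)\in\mathbb R^d\times\mathbb R^m:\ \|x\|\le1,\ F_i(x)\le\zeta_i\}.$$
One call to group $i$ either confirms that a point lies in $K_i$, or gives a halfspace that contains $K_i$ and excludes the point. We call this a *query*. To *cut* a set is to intersect it with that halfspace. Given a guess $U\in[-1,0]$, we seek a point of $\bigcap_iK_i$ with $\sum_i\zeta_i\le U+\epsilon$.

**The potential.** For a convex body $Q\subset\mathbb R^n$, let $h_Q(a)=\max_{u\in Q}\langle a,u\rangle$. For symmetric $A\succeq I$ and $\theta\in\mathbb R^n$, define
$$\Psi_Q(A,\theta)=\mathbb E\,h_Q(AZ+\theta)-\log\det A,\qquad s_Q(A,\theta)=\mathbb E\,\nabla h_Q(AZ+\theta)\in Q .$$
The function $\Psi_Q$ is jointly convex and differentiable, with $\nabla_\theta\Psi_Q=s_Q$. The point $s_Q(I,0)$ is the Steiner point of $Q$.

The server keeps a localization set $P$, a metric $M$ that only increases, and an *anchor* $y$. Its potential is
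$$\Phi=\mathbb E\,h_P(M^{1/2}Z)-\log\det M .$$

**The idea.** In a *sweep*, each group makes about $k$ queries. Either $\Phi$ falls by $k$, which can happen about $n/k$ times, or the groups return points within distance about $k$ of each other. Averaging about $k^2$ such outcomes nearly removes their disagreement.

A Gaussian cloud around the anchor lies mostly inside every $K_i$, and it absorbs the disagreement that remains. The anchor can then move a fraction $1/\sqrt n$ of the way to the average. Random tests restore the cloud, and **every failed test gives a useful cut**. The total is about $n/k+k^2\sqrt n$ sweeps.

Several ingredients come from earlier work. Charging the movement of the Steiner point to mean width comes from nested convex body chasing [15]. Optimizing $A$ is a constrained form of the minimal mean width position [16]. The averaging follows Gilbert [17]. Gaussian perturbations are standard in parallel optimization [10], and the splitting into epigraphs is as in [12].

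**Parameters.** Fix an integer $1\le k\le n$ and a large absolute constant $c_0$. Set
$$\ell=c_0\sqrt{\log\frac n{\epsilon\delta}},\qquad \nu=\frac\epsilon{4m},\qquad \alpha=\frac1{250\sqrt n},\qquad \beta=\frac{5\alpha}{4m},\qquad r=\frac\beta{16m\ell^2},$$
$$\sigma=r\sqrt n,\qquad \rho=2\ell k,\qquad \tau=\Big\lceil\frac{2m\rho^2}{\sigma^2}\Big\rceil,\qquad J=\Big\lceil\frac1\alpha\log\frac{m+1}\epsilon\Big\rceil .$$

---

**Algorithm 1: FedSteiner with guess $U$**

1. Set $P=\{(x,\zeta):\|x\|\le1,\ \|\zeta\|_\infty\le2,\ \sum_i\zeta_i\le U\}$, $M=I$ and $y=(0,\mathbf 1)$.
2. Repeat the following *stage* $J$ times.
   - Set $M_0=M$ and $D_1=\dots=D_m=0$.
   - Run Sweep$(M_0D_1,\dots,M_0D_m)$ repeatedly, until $\tau$ sweeps have been regular. After each regular sweep, with output $v_1,\dots,v_m$, add $v_i-\frac1m\sum_jv_j$ to each $D_i$.
   - Let $\bar v$ be the mean of the $m\tau$ output points. Set $y\leftarrow(1-\alpha)y+\alpha\bar v$.
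3. Output the $x$-part of $y$.

If $P$, or any working copy of it, ever contains no ball of radius $\nu$ in the original coordinates, stop and *reject* $U$.

---

**Algorithm 2: Sweep$(e_1,\dots,e_m)$**

Work in *sweep coordinates*: multiply points by $M^{1/2}$ and the functionals $e_i$ by $M^{-1/2}$. Put $w=\Psi_P(I,0)$ and $s_0=s_P(I,0)$.

*Phase 1.* Each group $i$ starts with its own copy $Q=P$. For a compact convex set $S$, the routine Search$(S)$ repeats two steps.

1. Minimize $\Psi_Q(A,\theta)+h_S(-\theta)$ over $A\succeq I$ and $\|\theta\|\le2k\tau$. If the minimum is below $w-k$, *fail*.
2. Query $s=s_Q(A,\theta)$. If $s\in K_i$, *succeed* with $s$. Otherwise cut $Q$.

Let $S_\mu=\{u:\|u-s_0\|\le\rho,\ \langle e_i,u-s_0\rangle\le\mu\}$. The group first runs Search$(S_\mu)$ with $\mu=\rho\|e_i\|$. If this succeeds, it bisects $\mu\in[-\rho\|e_i\|,\rho\|e_i\|]$ until the interval has length at most $1/2$. A success lowers the upper end, and a failure raises the lower end. Let $p_i$ be the last successful point.

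Let $P^\circ$ be the intersection of the $m$ final copies.

*Phase 2.* Each group $i$ starts with $Q=P^\circ$ and repeats three steps.

3. Let $A\succeq I$ minimize $\Psi_Q(A,0)$. If $\Psi_Q(A,0)-\log\det A<w-k$, stop and report *progress*.
4. *Test* $s=s_Q(A,0)$. With $H=I+(A^2-I)/m^2$, draw $\lceil80\ell^2\rceil$ independent vectors $z\sim\mathcal N(0,r^2H^{-1})$, and query the points $y+\beta(s-y)+z$.
5. If all these points lie in $K_i$, stop with $g_i=s$. Otherwise cut $Q$ with one of the returned halfspaces.

*Update.* Let $Q_i,A_i$ be the final values of group $i$. Set $P\leftarrow\bigcap_iQ_i$.

- If some group $i$ reported progress, put $H'=A_i^2$. This is a *progress sweep*.
- Otherwise put $H'=I+m^{-2}\sum_i(A_i^2-I)$, and output $v_i=\frac1mg_i+\frac{m-1}mp_i$. This is a *regular sweep*.

Return to the original coordinates, and set $M\leftarrow M^{1/2}H'M^{1/2}$.

---

Within a phase, the queries of a group do not depend on the answers of the other groups.

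## 4 Convergence Analysis

### 4.1 Analysis of One Sweep

We begin with three lemmas, proved in Appendix A. The first says that a cut near the Steiner point lowers the mean width. The second says that this point moves little unless there is progress. In both, $\ell\ge10$.

**Lemma 1.** Let $A$ minimize $\Psi_Q(\cdot,\theta)$ over $A\succeq I$, let $s=s_Q(A,\theta)$, and suppose $\operatorname{diam}(AQ)\le e^{\ell^2/4}$. Let $Q'=Q\cap\{u:\langle a,u\rangle\le b\}$ be nonempty, where $a\ne0$ and
$$b\le\langle a,s\rangle+\frac{\|A^{-1}a\|}{8\ell}.$$
Then $\Psi_{Q'}(A,\theta)\le\Psi_Q(A,\theta)-1/(32\ell^2)$.

**Lemma 2.** Let $Q\subset P$ with $\operatorname{diam}P\le e^{\ell^2/4}$, and let $A$ minimize $\Psi_Q(\cdot,0)$ over $A\succeq I$. If $\Psi_Q(A,0)-\log\det A\ge\Psi_P(I,0)-k$, then $\|s_Q(A,0)-s_P(I,0)\|\le\rho$.

**Lemma 3.** Initially $\Phi\le2n$. A progress sweep lowers $\Phi$ by at least $k$, and a regular sweep raises it by at most $k$. If $c_0$ is large enough, then $\Phi\ge-n\ell^2$ at the start of every sweep, all minimizers in Algorithm 2 exist, and the diameter conditions of Lemmas 1 and 2 hold.

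We call a test *bad* if one of the following occurs:

- some sample has $\|z\|_H>r(\sqrt n+\ell)$;
- for some sample, the $H$-distance from $y+z$ to $K_i$ exceeds $r\ell$;
- the test passes, although one test point falls outside $K_i$ with probability above $1/160$.

**Lemma 4.** Suppose that $\sum_ie_i=0$, that $\|e_i\|\le\tau$ in sweep coordinates, and that no test is bad. Then each group makes $O(k\ell^4)$ queries in the sweep. If no group reports progress, then every $p_i$ exists, and
$$p_i\in K_i,\qquad \|v_i-s_0\|\le\rho+1,\qquad \sum_i\langle e_i,v_i\rangle\le m .$$

*Proof.* **Number of queries.** In a search, the minimum starts at no more than $w$. Each cut excludes $s$, so by Lemma 1 it lowers the minimum by at least $1/(32\ell^2)$. A search therefore makes $O(k\ell^2)$ queries, and there are $O(\log(\rho\tau))=O(\ell^2)$ searches.

In Phase 2, let $\{u:\langle a,u\rangle\le b\}$ exclude the test point $(1-\beta)(y+z)+\beta(s+z)$. Since the test is not bad, $\langle a,y+z\rangle-b\le r\ell\|a\|_{H^{-1}}$. Hence
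$$b-\langle a,s\rangle\le\Big(r(\sqrt n+\ell)+\frac{r\ell}\beta\Big)\|a\|_{H^{-1}}\le\frac{2r\ell m}{\beta}\|A^{-1}a\|=\frac{\|A^{-1}a\|}{8\ell},$$
where we used $\sqrt n+\ell\le\ell/\beta$ and $H\succeq A^2/m^2$. So Lemma 1 applies to every failed test. The group stops after $O(k\ell^2)$ tests, each with $O(\ell^2)$ queries.

**What a search certifies.** Define
$$\Gamma_Q(u)=\inf_{A\succeq I,\ \theta\in\mathbb R^n}\{\Psi_Q(A,\theta)-\langle\theta,u\rangle\}.$$
This function is monotone in $Q$, and it is at most $w$ for $Q\subset P$. Suppose $A$ minimizes $\Psi_Q(\cdot,\theta)$ and $s=s_Q(A,\theta)$. Joint convexity and first-order optimality in $A$ give
$$\Gamma_Q(s)=\Psi_Q(A,\theta)-\langle\theta,s\rangle. \tag{1}$$
Put
$$L=\{u:\|u-s_0\|\le\rho,\ \Gamma_{P^\circ}(u)\ge w-k\}.$$

Let $V$ be the minimum in step 1. Every $u\in S$ satisfies $\Gamma_{P^\circ}(u)\le\Gamma_Q(u)\le V$. So a failed search has $S\cap L=\emptyset$.

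By first-order optimality, $\theta$ also minimizes $\langle\theta,s\rangle+h_S(-\theta)$ over $\|\theta\|\le2k\tau$. That minimum equals $-2k\tau\operatorname{dist}(s,S)$. By (1),
$$V=\Gamma_Q(s)-2k\tau\operatorname{dist}(s,S)\le w-2k\tau\operatorname{dist}(s,S).$$
So a successful search has $\operatorname{dist}(s,S)\le1/(2\tau)$.

**The output.** Suppose no group reports progress. By (1),
$$\Gamma_{P^\circ}(g_j)\ge\Gamma_{Q_j}(g_j)=\Psi_{Q_j}(A_j,0)\ge w-k .$$
With Lemma 2, this gives $g_j\in L$ for every $j$. Thus $L$ is nonempty, every first search succeeded, and every $p_i$ exists. The first two claims follow.

Let $\mu$ be the final lower end of the bisection of group $i$. Every $u\in L$ has $\langle e_i,u-s_0\rangle\ge\mu$, while
$$\langle e_i,p_i-s_0\rangle\le\mu+\frac12+\frac{\|e_i\|}{2\tau}\le\mu+1 .$$
Hence $\langle e_i,p_i\rangle\le\langle e_i,g_j\rangle+1$ for all $i,j$. Summing over $i\ne j$ and using $\sum_ie_i=0$ gives
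$$(m-1)\sum_i\langle e_i,p_i\rangle\le-\sum_j\langle e_j,g_j\rangle+m(m-1).$$
Dividing by $m$ proves the last claim. ∎

### 4.2 Convergence on General Convex Functions

For a fixed group $i$, let
$$\pi_M(u)=\Pr[u+rM^{-1/2}Z\notin K_i].$$
We use three facts.

- **(a)** If $M'\succeq M$, then $\pi_{M'}\le2\pi_M$. To see this, write the wider Gaussian as $z'+z''$, where $z'$ is the narrower one and $z''$ is independent of it. If $u+z'\notin K_i$, then by convexity one of $u+z'\pm z''$ is outside $K_i$.
- **(b)** The function $1-\pi_M(u)$ is log-concave in $u$, because marginals of log-concave functions are log-concave [18].
- **(c)** By Gaussian concentration [19], $\Pr[\|Z\|>\sqrt n+\ell]\le e^{-\ell^2/2}$. Also $\Pr[\operatorname{dist}(Z,K)>\ell]\le e^{-\ell^2/2}$ whenever $\Pr[Z\in K]\ge1/2$.

We call the anchor *safe* if $\pi_M(y)\le1/20$ for every group.

**Lemma 5.** Consider a stage with no bad test. Every sweep in it satisfies the conditions of Lemma 4. If the stage starts with a safe anchor and is completed, it ends with a safe anchor.

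*Proof.* We always have $\sum_iD_i=0$. Since $M\succeq M_0$, the norm of $e_i$ in sweep coordinates is at most $\|D_i\|_{M_0}$. While this is at most $\tau$, Lemma 4 shows that a regular sweep increases $\sum_i\|D_i\|_{M_0}^2$ by at most
$$2m+m(\rho+1)^2\le2m\rho^2 .$$
By induction, throughout the stage,
$$\|D_i\|_{M_0}\le\sqrt{2m\rho^2\tau}\le\sigma\tau\le\tau. \tag{2}$$

Fix $i$. Let $\bar g,\bar p,\bar v_i$ be the means of $g_i,p_i,v_i$ over the regular sweeps, and let $M_1$ be the metric at the end of the stage. By (2), $\|\bar v-\bar v_i\|_{M_0}\le\sigma$. With $\alpha'=5\alpha(m-1)/m$, the new anchor equals $\frac45u+\frac15u'$, where
$$u=y+\beta(\bar g-y),\qquad u'=(1-\alpha')y+\alpha'\bar p+5\alpha(\bar v-\bar v_i).$$

*The point $u$.* Each $g_i$ passed a test with $H\preceq H'$, so the metric of that test is dominated by $M_1$. By (a), $\pi_{M_1}(y+\beta(g_i-y))\le1/80$. By (b), $\pi_{M_1}(u)\le1/80$.

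*The point $u'$.* Since $\bar p\in K_i$, the Gaussian vector
$$(1-\alpha')\big(y+rM_0^{-1/2}Z\big)+\alpha'\bar p$$
lies outside $K_i$ with probability at most $1/20$. Its mean is within $M_0$-distance $5\alpha\sigma=r/50$ of $u'$. Its Kullback–Leibler divergence from $u'+rM_0^{-1/2}Z$ is therefore at most
$$\frac n2\big[(1-\alpha')^2-1-2\log(1-\alpha')\big]+\frac1{5000}\le\frac32n\alpha'^2+\frac1{5000}\le0.0008 .$$
Pinsker's inequality gives $\pi_{M_0}(u')\le0.05+0.02$. By (a), $\pi_{M_1}(u')\le0.14$.

By (b), the new anchor has $1-\pi_{M_1}\ge(79/80)^{4/5}(0.86)^{1/5}>0.95$. ∎

**Theorem 2.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Algorithm 1 stops after
$$\tilde O\big(n/k+m^5k^2\sqrt n\big)$$
sweeps, each with $\tilde O(k)$ queries per group. If it rejects, then $U<f^*+\epsilon$. Otherwise its output satisfies $\|\hat x\|\le1$ and $f(\hat x)\le U+\epsilon$.

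*Proof.* There are at most $J\tau=\tilde O(m^5k^2\sqrt n)$ regular sweeps. By Lemma 3, there are at most $(2n+n\ell^2)/k+J\tau+1$ progress sweeps.

Every $K_i$ contains the ball of radius $1/2$ around $(0,\mathbf 1)$. Since $\mathbb E\|rZ\|^2=\sigma^2$, Markov's inequality shows that the first anchor is safe.

Until the first bad test, Lemmas 4 and 5 apply, so every stage starts with a safe anchor. The metric of each test dominates $M_0$. By (a), $y+z\in K_i$ with probability at least $9/10$. By (c) and $(1-1/160)^{80\ell^2}\le e^{-\ell^2/2}$, each test is bad with conditional probability $O(\ell^2e^{-\ell^2/2})$. The number of tests up to the first bad one is at most a fixed polynomial in $n$ and $\ell$. For large $c_0$, no test is bad with probability at least $1-\delta$.

Suppose $U\ge f^*+\epsilon$, and let $x^*$ be a minimizer. Consider the ball of radius $\nu$ centered at the point with $x=(1-\nu)x^*$ and $\zeta_i=F_i(x^*)+3\nu$. It lies in the initial $P$ and in every $K_i$. No cut removes any part of it, so the algorithm does not reject.

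Suppose the algorithm does not reject. The final anchor is safe, so it lies in every $K_i$: otherwise a separating hyperplane would give $\pi_M(y)\ge1/2$. Every $\bar v$ lies in the initial $P$. Hence the final anchor $(\hat x,\zeta)$ satisfies
$$f(\hat x)\le\sum_i\zeta_i\le U+(1-\alpha)^J(m+1)\le U+\epsilon .\qquad∎$$

Balancing the two terms gives our main result.

**Corollary 1.** Under Assumptions 1–3, an $\epsilon$-optimal point can be found with probability at least $1-\delta$ in
$$T=\tilde O\Big(\frac{Ed}B+m^{5/3}E\,d^{5/6}\Big)$$
iterations, with $\tilde O(d)$ oracle calls per client. The algorithm need not know $E$, $B$ or the schedule.

*Proof.* If $m^{10}>d$, then $m^{5/3}d^{5/6}>d$. In this case we use the center of gravity method, which needs $O(d\log(1/\epsilon))$ first-order evaluations of $f$ [11, Theorem 2.1]. Each evaluation takes at most $E$ iterations.

Otherwise $n\le2d$, and we take $k=\lceil n^{1/6}m^{-5/3}\rceil$. We bisect over $U\in[-1,0]$, running Algorithm 1 with accuracy $\epsilon/3$ and failure probability $\delta/\lceil\log_2(3/\epsilon)\rceil$. A rejection raises the lower end, and an output lowers the upper end. We stop when the interval has length at most $\epsilon/3$. By Theorem 2, the last output is $\epsilon$-optimal. If there was no output, the point $0$ is $\epsilon$-optimal.

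In total there are $R=\tilde O(m^{5/3}d^{5/6})$ phases. Each has at most $q=\tilde O(k)$ queries per group, and $Rq=\tilde O(d)$. Within a phase, each group proceeds whenever it is available. So a phase lasts at most $E\lceil q/B\rceil$ iterations. ∎

The first term cannot be improved. We adapt the argument of [20].

**Theorem 3.** Let $\epsilon<1/(N\sqrt d)$. There is a schedule satisfying Assumption 3 on which every randomized algorithm needs more than $Ed/(16B)$ iterations, in the worst case, to find an $\epsilon$-optimal point with probability $2/3$.

*Proof.* Make all clients available only in the last $B$ iterations of each period. Let $f_1(x)=\max_jb_jx_j$ with independent uniform signs $b_j$, and let the other functions be zero. Then $f^*=-1/(N\sqrt d)$. An $\epsilon$-optimal point has $f_1<0$, so it determines all the signs.

To answer a call at $x$, scan the coordinates in order of decreasing $|x_j|$, and disclose signs until the first $j$ with $b_jx_j\ge0$. If there is no such $j$, all signs are disclosed. In either case the disclosed signs determine the value and a subgradient. A call discloses at most two new signs in expectation, and the others remain uniform.

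Within $Ed/(16B)$ iterations, client 1 answers at most $d/16$ calls. All signs are then disclosed with probability at most $1/8$. So the success probability is at most $1/8+1/2<2/3$. ∎

For constant $m$, $B\le d^{1/6}$ and $\epsilon<1/(N\sqrt d)$, the optimal number of iterations is therefore $\tilde\Theta(Ed/B)$. In the daily patterns of Section 2, we have $B=\Theta(E)$. The optimum is then $\tilde\Theta(d)$, the same as with permanently available clients.

## 5 Extension to Communication Round-Based Setting

Clients often perform several local computations before they communicate. Suppose that an available client can make $C$ adaptive calls to its own oracle in one round. We replace Assumption 3 by the minimal condition of [3].

**Assumption 4.** Each client is available at least once in any $E$ successive rounds.

**Theorem 4.** Under Assumptions 1 and 4, with $C$ exact local oracle calls per round, an $\epsilon$-optimal point can be found with probability at least $1-\delta$ in
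$$\tilde O\Big(\frac{Ed}C+N^{5/3}E\,d^{5/6}\Big)$$
rounds. For $\epsilon<1/(N\sqrt d)$ and $\delta\le1/3$, more than $Ed/(16C)$ rounds are necessary in the worst case.

*Proof.* Make each client its own group, so that $m=N$. A client runs its part of a phase locally, which takes at most $E\lceil q/C\rceil$ rounds. The count in Corollary 1 gives the upper bound. For the lower bound, use the proof of Theorem 3, with clients available only in the last round of each period. ∎

Thus local computation gives an optimal, linear speedup for $C\le d^{1/6}N^{-5/3}$, with no similarity between the local objectives.

## 6 Conclusion

We studied whether a period of intermittent availability must count as a single optimization step. For convex objectives it need not. With a constant number of groups, FedSteiner uses $\tilde O(d)$ oracle calls in $\tilde O(d^{5/6})$ phases. It is therefore optimal at high accuracy, up to logarithmic factors, for all blocks of length at most $d^{1/6}$. The largest block length that allows a linear speedup remains open. So do the best dependence on the number of groups and the extension to noisy oracles.

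## Appendix A: Detailed Proofs

Let $\xi$ be a standard Gaussian variable with density $\varphi$, and put $\Lambda=e^{\ell^2/4}$.

### A.1 Proof of Lemma 1

Scale $(a,b)$ so that $\|A^{-1}a\|=1$. Splitting $Z$ along $A^{-1}a$ gives $AZ+\theta=Y+\xi a$, with $Y$ independent of $\xi$. Define
$$G(t)=\mathbb E\,h_Q(Y+ta)-t\langle a,s\rangle,$$
and define $\tilde G$ in the same way from $Q'$, with the same $s$. The function $G$ is convex and $\Lambda$-Lipschitz. The definition of $s$ gives $\mathbb E\,G'(\xi)=0$.

Replace $\xi$ by $\lambda\xi$ with $\lambda\ge1$. The covariance becomes $A^2+(\lambda^2-1)aa^\top\succeq I$, and its square root has determinant $\lambda\det A$. So the optimality of $A$ gives $\mathbb E\,G(\lambda\xi)-\log\lambda\ge\mathbb E\,G(\xi)$. Differentiating at $\lambda=1$,
$$1\le\mathbb E[\xi G'(\xi)]\le\ell\,\mathbb E|G'(\xi)|+2\Lambda\varphi(\ell)\le\ell\,\mathbb E|G'(\xi)|+\tfrac12 .$$
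Since $G'(\xi)$ has mean zero, $\mathbb E\,G'(\xi)_+\ge1/(4\ell)$. Hence the function $\chi(t)=\big(G'(t)-1/(8\ell)\big)_+$ satisfies $\mathbb E\,\chi(\xi)\ge1/(8\ell)$.

For $t'\le t$, we have $h_{Q'}(Y+ta)\le h_Q(Y+t'a)+(t-t')b$. Therefore
$$\tilde G(t)\le G(t')+\frac{t-t'}{8\ell}.$$
Take $t'$ to be the smaller of $t$ and the point where $G'$ crosses $1/(8\ell)$. This gives $G(t)-\tilde G(t)\ge\int_{-\infty}^t\chi$.

For $t\le\ell$, the Mills ratio bound gives $\Pr[\xi\ge t]\ge\varphi(t)/(2\ell)$. Consequently,
$$\Psi_Q(A,\theta)-\Psi_{Q'}(A,\theta)\ge\int\chi(t)\Pr[\xi\ge t]\,dt\ge\frac1{2\ell}\Big(\frac1{8\ell}-\Lambda\Pr[\xi>\ell]\Big)\ge\frac1{32\ell^2}.\qquad∎$$

### A.2 Proof of Lemma 2

We first show that every nonnegative $\Lambda$-Lipschitz function $\phi$ satisfies
$$\|\mathbb E\,\nabla\phi(Z)\|\le(\ell+1)\,\mathbb E\,\phi(Z)+1. \tag{3}$$
Fix a unit vector $e$, and let $\bar\phi(t)=\mathbb E[\phi(Z)\mid\langle e,Z\rangle=t]$. Then $0\le\bar\phi(t)\le\mathbb E\,\phi+\Lambda(|t|+1)$. Gaussian integration by parts gives
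$$\langle e,\mathbb E\nabla\phi\rangle=\mathbb E[\xi\bar\phi(\xi)]\le\ell\,\mathbb E\,\phi+\mathbb E[(\xi-\ell)_+\bar\phi(\xi)]\le(\ell+1)\,\mathbb E\,\phi+2\Lambda e^{-\ell^2/2}.$$
This proves (3).

Let $W\sim\mathcal N(0,A^2-I)$ be independent of $Z$, and put
$$\phi_1=h_P-h_Q,\qquad \phi_2(z)=\mathbb E\,h_Q(z+W)-h_Q(z).$$
Both functions are nonnegative, the second by Jensen's inequality. Both are $\Lambda$-Lipschitz, because their gradients are differences of points of $P$. Moreover,
$$s_Q(A,0)-s_P(I,0)=\mathbb E\nabla\phi_2-\mathbb E\nabla\phi_1 .$$
Since $\Psi_Q(I,0)\ge\Psi_Q(A,0)$,
$$\begin{aligned}\mathbb E\,\phi_1+\mathbb E\,\phi_2&=\Psi_P(I,0)-2\Psi_Q(I,0)+\Psi_Q(A,0)+\log\det A\\&\le\Psi_P(I,0)-\Psi_Q(A,0)+\log\det A\le k .\end{aligned}$$
By (3), the distance is at most $(\ell+1)k+2\le\rho$. ∎

### A.3 Proof of Lemma 3

**Changes of the potential.** The initial $P$ lies in the ball of radius $2\sqrt n$ about the origin, so initially $\Phi\le2n$. In sweep coordinates, a sweep changes $\Phi$ by
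$$\mathbb E\,h_{\bigcap_iQ_i}(H'^{1/2}Z)-\log\det H'-w .$$
In a progress sweep, this is at most $\Psi_{Q_i}(A_i,0)-\log\det A_i-w<-k$.

In a regular sweep, $w-k+\log\det A_i\le\Psi_{Q_i}(A_i,0)\le w$ for every $i$. Thus $\log\det A_i\le k$ and $\mathbb E\,h_{Q_i}(A_iZ)\le w+k$. Take $W_i\sim\mathcal N(0,A_i^2-I)$, independent of each other and of $Z$. The vector $\frac1m\sum_i(Z+W_i)$ has covariance $H'$. By convexity,
$$\mathbb E\,h_{\bigcap_iQ_i}(H'^{1/2}Z)\le\frac1m\sum_i\mathbb E\,h_{Q_i}(A_iZ)\le w+k .$$
Since $\log\det H'\ge0$, the increase is at most $k$. In particular, $\Phi\le2n+kJ\tau$ at all times.

**Size of the matrices.** Call a quantity *moderate* if it is at most $(\ell n/(\epsilon\delta))^c$, for an absolute constant $c$ that does not depend on $c_0$. The quantities $k,\rho,\tau,J$ and $1/\nu$ are moderate. For $t\ge1$ and $X\ge0$, the inequality $\log t\le2\sqrt t$ gives
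$$\frac{\nu t}2\le X+2n\log t\quad\Longrightarrow\quad t\le\Big(\frac{2(X+4n)}\nu\Big)^2. \tag{4}$$

At the start of a sweep, $P$ contains a ball of radius $\nu$. With $t=\|M\|^{1/2}$, this gives $\Phi\ge\nu t/2-2n\log t$. By (4), $\|M\|$ is moderate. Hence so are $w$ and the diameter $\Delta$ of $P$ in sweep coordinates.

Since $M\succeq I$, every working set $Q$ also contains a ball of radius $\nu$ in sweep coordinates. Its center is within distance $\Delta+\rho$ of every point of $S$. Therefore
$$\Psi_Q(A,\theta)+h_S(-\theta)\ge\frac{\nu\|A\|}2-n\log\|A\|-2k\tau(\Delta+\rho).$$
The same bound holds in Phase 2, where $\theta=0$. So the objectives are coercive, and minimizers exist. Their values are at most $w$. By (4), $\|A\|$ is moderate at every minimizer, and so is $\operatorname{diam}(AP)$.

For large $c_0$, we have $\ell\ge10$, and each of these moderate quantities is at most $e^{\ell^2/4}$. Finally, $\Phi\ge-n\log\|M\|\ge-n\ell^2$. ∎
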